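# Strong Violation in Multi-Agent Bayesian Optimization: A Smoothness Threshold and a $T^{3/4}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the per-round constraint violation of DMABO, the primal-dual algorithm of Xu, Jiang, Svetozarevic and Jones for multi-agent Bayesian optimization. They bound the accumulated violation by $\tilde{\mathcal O}(\sqrt T)$ under either of two conditions, and we ask how far that bound extends. For functions sampled from a Matérn process of smoothness $\nu\le2$, we prove that the violation is almost surely linear in $T$ as soon as a constraint binds. This holds for every number of agents, and for both black-box constraints and affine constraints with a generic right-hand side. The threshold is sharp: for $\nu>2$ and for the squared exponential kernel, an intermediate class of instances has positive probability. On this class, DMABO with an analytic kernel has violation $\tilde{\mathcal O}(T^{3/4})$. The exponent $3/4$ is attained, even by a quadratic objective with a linear constraint. Furthermore, freezing the agents' models after a short warm-up restores the rate $\tilde{\mathcal O}(\sqrt T)$ on the whole class.

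## 1. Introduction

Bayesian optimization (BO) minimizes an expensive function by fitting a Gaussian process surrogate and sampling where the surrogate is optimistic [3]. In many applications several agents run such experiments at once while sharing a resource. Xu et al. [1], building on Zhou and Ji [2], coordinate the agents through prices. Their algorithm, DMABO, has sublinear regret and satisfies the coupled constraints on average.

Feasibility on average allows an overload in one round to be cancelled by slack in another. The *strong violation* $\mathcal V_T^+$ allows no cancellation. A three-point example in [1] shows that it can be linear in $T$, while [1, Thm. 4.2] bounds it at the rate of the regret under either of two conditions. Condition 1 is meant for an active constraint. Condition 2 is meant for an inactive one, and holds with probability $1/2$ under a Gaussian process prior. This leaves open what typically happens when a constraint matters.

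Existing methods with unconditional $\tilde{\mathcal O}(\sqrt T)$ strong violation impose the optimistic constraint in every round [4] or use a rectified penalty [5]; see [6] for a recent contextual analogue. Their primal steps do not split across agents. For the split algorithm, we know of no lower bound beyond the example in [1].

A second line of work concerns duality gaps of separable problems. It bounds the size of the gap [7, 8], or bounds from below the probability that it vanishes when some summands are convex [9]. Closest to our first theorem is work on Burgers turbulence. Sinai [10] and Molchan [11] found the dimension of the set on which a parabola plus an integrated (fractional) Brownian motion touches its convex envelope. In our terms, this is one scalar agent with one affine constraint.

Specifically, our contributions are as follows.

- For Matérn priors with $\nu\le2$, the resource vectors that prices can induce form a null set. Consequently DMABO has linear strong violation on almost every instance with a binding constraint, and Condition 2 is almost surely necessary (Theorem 1).
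- For smoother priors, almost every instance either forces linear violation or is *regular*. Regular instances with a binding constraint have positive probability. Condition 1 holds with probability zero under all of these priors (Theorem 2).
- On regular instances we prove an $\tilde{\mathcal O}(T^{3/4})$ upper bound. A matching lower bound holds on every single-agent regular instance with a binding constraint, and on an open set of instances for every number of agents (Theorem 3).
- A variant of DMABO achieves regret and strong violation $T^{1/2+o(1)}$ on every regular instance (Theorem 4).

The first proof tilts the prior so that a near-minimizer becomes a minimizer. The tilt is cheap when $\nu\le2$. The $T^{3/4}$ bound comes from showing that optimism forces sampling across the constraint boundary, which is related to the $\sqrt T$ growth of design matrices in linear bandits [12]. The variant follows the learn-then-adjust pattern from dynamic pricing [13].

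## 2. Problem Formulation

Agent $i\in[N]$ chooses $x_i\in X=[0,1]^d$ and has continuous functions $f_i:X\to\mathbb R$ and $g_i:X\to\mathbb R^m$. With $\mathcal X=X^N$, $b\in\mathbb R^l$ and $m+l\ge1$, the problem is
$$\min_{x\in\mathcal X} f(x):=\sum_i f_i(x_i)\quad\text{subject to}\quad g(x):=\sum_i g_i(x_i)\le0,\quad Ax:=\sum_iA_ix_i=b.$$
Its value is $f^\star$, which is $+\infty$ if the problem is infeasible. Put $G(x)=(g(x),Ax-b)$. For a price $\theta\in\Theta=\mathbb R_+^m\times\mathbb R^l$, let
$$L(x,\theta)=f(x)+\theta^\top G(x),\qquad D(\theta)=\min_xL(x,\theta),\qquad D^\star=\sup_\Theta D\le f^\star .$$

**Assumption 1 (Slackness).** There is $\xi>0$ such that $\min_x\theta^\top G(x)\le-\xi\|\theta\|$ for all $\theta\in\Theta$.

This follows from Assumptions 5 and 6 of [1], and it ensures that $D$ has a maximizer $\theta^\star$. An instance *has a gap* if $f^\star>D^\star$. Otherwise any optimal $x^\star$ forms a *saddle point* with $\theta^\star$: it is feasible, it minimizes $L^\star:=L(\cdot,\theta^\star)$, and $\theta^{\star\top}G(x^\star)=0$. An instance is *slack* if $l=0$, $f$ has a unique minimizer, and $G<0$ there.

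A coordinate of a point is *free* if it lies in $(0,1)$. We write $\nabla_F$ for differentiation in the free coordinates.

**Definition (Regular and Pinned Instances).** Let $l=0$ and let the functions be $C^2$. The instance is *regular* if it has a saddle point such that, with $J=\{j:\theta_j^\star>0\}$:

- **(R1)** $x^\star$ is the only minimizer of $L^\star$, the matrix $H=\nabla_F^2L^\star(x^\star)$ is positive definite, and the partial derivatives of $L^\star$ at $x^\star$ in the non-free coordinates are nonzero.
- **(R2)** $G_j(x^\star)<0$ for $j\notin J$, and the vectors $\nabla_FG_j(x^\star)$, $j\in J$, are linearly independent.

It is *pinned* if, in addition, some nonzero combination of these vectors is supported on the coordinates of one agent.

These are the usual nondegeneracy conditions of nonlinear programming. A regular instance with $J=\emptyset$ is slack. One with $J\neq\emptyset$ is pinned if $N=1$, or if some constraint in $J$ involves only one agent.

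**Notations.** $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm. Positive constants $c,C$ may change from line to line. They may depend on the instance and the fixed parameters, but not on $t$ or $T$. Bounds in $T$ are asserted for all large $T$. All proofs are in the appendix.

## 3. Preliminaries

### 3.1 Performance metric

With $v(x)=\|[g(x)]^+\|_1+\|Ax-b\|_1$, the regret and the strong violation are
$$\mathcal R_T=\sum_{t=1}^T\big(f(x^t)-f^\star\big),\qquad \mathcal V_T^+=\sum_{t=1}^Tv(x^t).$$
For $m=1$ and $l=0$, this is the strong violation of [1].

### 3.2 Gaussian process priors

In a *sampled instance*, all $f_i$ and $g_{i,j}$ are independent draws from $\mathcal{GP}(0,k)$. Here $k$ is a Matérn or squared exponential kernel with unit variance and any lengthscale. The prior is *rough* if $k$ is Matérn with $\nu\le2$, and *smooth* otherwise. We use the following standard facts [14, 15].

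- **(G1)** Almost surely, Matérn samples lie in the Hölder space $C^s$ for every $s<\nu$, and squared exponential samples extend to entire functions. Each sample almost surely has a unique minimizer [16, Lem. 2.6].
- **(G2)** Let $k$ be Matérn and $\langle\omega\rangle=1+\|\omega\|$. The restriction to $X$ of a function $\psi$ on $\mathbb R^d$ has reproducing kernel Hilbert space (RKHS) norm satisfying $\|\psi\|_k^2\le C\int|\hat\psi(\omega)|^2\langle\omega\rangle^{2\nu+d}d\omega$.
- **(G3)** (Cameron–Martin.) Let $Z\sim\mathcal{GP}(0,k)$ and $\|\psi\|_k<\infty$. There is $W\sim\mathcal N(0,\|\psi\|_k^2)$, jointly Gaussian with $Z$, such that $\mathrm{Cov}(W,Z(y))=\psi(y)$ and, for measurable $S$,
$$\mathbb P(Z\in S)=\mathbb E\big[\mathbf 1_S(Z+\psi)\,e^{-W-\|\psi\|_k^2/2}\big].$$
In particular, the laws of $Z$ and $Z+\psi$ have the same null sets.
- **(G4)** Under a smooth prior, any finite family of distinct evaluations of derivatives of order at most two is a nondegenerate Gaussian vector. Every nonempty open subset of $C^2(X)$ has positive probability.

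### 3.3 Gaussian process regression

Theorems 3(2) and 4 use the surrogates of [1]. These are built from a kernel $\tilde k$ with $\tilde k(x,x)\le1$, RKHS $\mathcal H$, regularizer $\lambda$ and maximum information gain $\gamma_t$. Observations carry independent $\sigma$-sub-Gaussian noise, and the functions have $\mathcal H$-norm at most $\bar C$. With posterior mean $\mu_i^t$ and standard deviation $\sigma_i^t$,
$$\underline f_i^t=\max\{\mu_i^{t-1}-\beta_t\sigma_i^{t-1},-\bar C\},\qquad \beta_t=\bar C+\sigma\sqrt{2\big(\gamma_{t-1}+1+\ln(N(m+1)/\delta)\big)},\tag{1}$$
and $\underline g_{i,j}^t$ is defined in the same way. Put $\|h\|_{i,t}^2=\|h\|_{\mathcal H}^2+\lambda^{-1}\sum_{s\le t}h(x_i^s)^2$. Then
$$\sigma_i^t(y)=\sup_{\|h\|_{i,t}\le1}|h(y)|,\qquad\sum_{t\le T}\sigma_i^{t-1}(x_i^t)^2\le C\gamma_T,\tag{2}$$
where the inequality is from [3]. By the self-normalized bound of [17], with probability at least $1-\delta$,
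$$\|\mu_i^t-f_i\|_{i,t}\le\bar C+\sigma\lambda^{-1/2}\sqrt{2\big(\gamma_t+\ln(N(m+1)/\delta)\big)}\tag{3}$$
for all $i$ and $t$, and likewise for all $g_{i,j}$. This makes (1) a valid lower bound when $\lambda\ge1$.

## 4. Algorithm and Theoretical Limits

Let $\underline f^t,\underline G^t,\underline L^t$ be obtained from $f,G,L$ by replacing each black-box function with its lower bound. We state DMABO in terms of prices, which are the dual variables of [1] multiplied by $\eta=T^{-1/2}$. The vector $e$ has ones in its first $m$ entries and zeros elsewhere. As in [1], $\epsilon\ge0$ and $\|\theta_1\|\le C$.

> **Algorithm 1 (DMABO [1]).** For $t=1,\dots,T$:
> 1. *Primal update.* Choose $x^t\in\arg\min_x\underline L^t(x,\theta_t)$. This problem splits across agents.
> 2. *Dual update.* Let $\theta_{t+1}$ be the projection of $\theta_t+\eta(\underline G^t(x^t)+\epsilon e)$ onto $\Theta$.
> 3. Evaluate the functions at $x^t$ and update the surrogates.

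We measure the error of round $t$, and the total error, by
$$r_t=f(x^t)-\underline f^t(x^t)+\|G(x^t)-\underline G^t(x^t)\|_1+\epsilon+\eta,\qquad E_T=\sum_{t\le T}r_t .$$

**Assumption 2 (Valid Surrogates).** $-C\le\underline f^t\le f$ and $-C\le\underline G^t\le G$ on $\mathcal X$, and $E_T=o(T)$.

This assumption does not specify how the surrogates are built. It holds, for example, when the agents know their functions exactly and $\epsilon\to0$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. On a slack instance, $\mathcal V_T^+\le CE_T$. On an instance with a gap, $\mathcal V_T^+\ge cT$. The latter bound holds for any sequence satisfying $\sum_tf(x^t)\le TD^\star+o(T)$.*

By the minimax theorem, $D^\star$ is the best value of a randomized decision that is feasible in expectation. The linear bound therefore applies to every algorithm with sublinear regret against that benchmark.

### 4.1 Linear violation and the smoothness threshold

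Define the *demand set*
$$\mathcal D=\{(g(x),Ax):\ x\text{ minimizes }L(\cdot,\theta)\text{ for some }\theta\in\mathbb R^{m+l}\}.$$

**Theorem 1.** *Fix $N,d,m,l,A$ and a rough prior.*

1. *Almost surely, $\mathcal D$ has Lebesgue measure zero and Hausdorff dimension at most $(m+l)[\nu-1]^+$.*
2. *If $l=0$, the instance is slack with probability $2^{-m}$. Almost surely, an instance that satisfies Assumption 1 and is not slack has a gap.*
3. *If $l\ge1$, then for Lebesgue-almost every $b$, almost surely, an instance that satisfies Assumption 1 has a gap.*

*On these gap instances, DMABO has $\mathcal V_T^+=\Theta(T)$ under Assumption 2.*

**Remark 1 (Small Perturbations).** Smooth functions have finite norm by (G2), and having a gap is invariant under a common rescaling. By (G3), the almost sure statements therefore hold for any fixed $C^\infty$ instance plus an arbitrarily small multiple of a sampled one.

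The next theorem shows that $\nu=2$ is the exact threshold. For $m=1$ and $l=0$, Condition 1 of [1] asks for $\alpha,\bar r>0$ such that, for all distributions $\pi$ and all $0<r\le\bar r$,
$$\mathbb E_\pi f\le f^\star+r\ \text{ and }\ \mathbb E_\pi g\le r\quad\Longrightarrow\quad\mathbb E_\pi|g|\le\alpha r .$$

**Theorem 2.** *Let $l=0$ and fix $N,d,m$.*

1. *Under a smooth prior, almost surely, an instance that satisfies Assumption 1 either has a gap or is regular. Pinned instances and gap instances satisfying Assumption 1 both have positive probability.*
2. *Let $m=1$. Under any rough or smooth prior, the probability that Assumption 1 and Condition 1 both hold is zero.*

Thus, up to a null set, [1, Thm. 4.2] covers only the slack sampled instances. For rough priors nothing more can be covered. For smooth priors, the regular instances remain.

### 4.2 The exponent 3/4

**Assumption 3 (RKHS Model).** The surrogates are given by (1), with fixed $\sigma>0$ and $\lambda>1$. All functions have $\mathcal H$-norm strictly below $\bar C$, and $\mathcal H$ is a dense subspace of $C^2(X)$. Moreover, $\gamma_T=o(T^{1/8})$ and $\epsilon=\mathcal O(\gamma_T/\sqrt T)$.

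Both choices of $\epsilon$ in [1] qualify. So does the squared exponential kernel, for which $\gamma_T=\mathcal O(\log^{d+1}T)$ [3]. Another admissible kernel is
$$\tilde k(x,y)=\prod_{a=1}^d\frac3{4-x_ay_a}=(3/4)^d\sum_{\alpha\in\mathbb N^d}4^{-\|\alpha\|_1}x^\alpha y^\alpha.\tag{4}$$
Truncating the series at degree $\mathcal O(\log T)$ gives the same bound on $\gamma_T$. The RKHS of (4) contains all entire functions, and hence almost every squared exponential sample.

**Theorem 3.** *Run DMABO on a regular instance satisfying Assumption 1.*

1. *Under Assumption 2, $\sum_t\|x^t-x^\star\|^2\le CE_T$ and $\mathcal V_T^+\le C\sqrt{TE_T}$.*
2. *Under Assumption 3, with probability at least $1-\delta$, we have $\mathcal V_T^+\le C\gamma_T^{1/2}T^{3/4}$. If the instance is pinned, then on the same event*
$$\mathcal V_T^+\ge c\,T^{3/4}/\gamma_T .$$

For a single agent with a squared exponential prior and the kernel (4), this gives a complete classification. Almost every instance satisfying Assumption 1 has strong violation $\tilde{\mathcal O}(\sqrt T)$, $\tilde\Theta(T^{3/4})$ or $\Theta(T)$. The first case occurs only when no constraint binds.

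### 4.3 Restoring the square-root rate

The loss in Theorem 3 comes from optimism in the primal step, and it can be removed while keeping price coordination.

> **Algorithm 2 (Frozen Responses).** For $n=\lceil\sqrt T\rceil$ rounds, each agent samples a maximizer of its posterior variance. Let $\hat f,\hat G$ be the resulting sums of posterior means. Then run Algorithm 1 from $\theta_{n+1}=\theta_1$, with the primal update $x^t\in\arg\min_x\hat f(x)+\theta_t^\top\hat G(x)$. The dual update still uses the current bound $\underline G^t$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $\tilde k\in C^\infty$ and $\gamma_T=T^{o(1)}$. On every regular instance, with probability at least $1-\delta$, Algorithm 2 satisfies $\mathcal V_T^+\le C\gamma_T\sqrt T$ and $\mathcal R_T\le T^{1/2+o(1)}$.*

Unlike the regret bound of [1], this guarantee has constants that depend on the curvature of the instance.

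## 5. Examples

**Sampled instances.** The first experiment of [1] has $N=3$, $m=2$ and a squared exponential prior. With a centred prior, exactly one quarter of the instances are slack. By Theorem 2, a positive fraction have a gap. With valid surrogates, the strong violation averaged over the prior is therefore linear in $T$.

**Power allocation.** The second experiment has $m=0$ and one budget constraint $\sum_ip_i=P$. Take any smooth utilities and add arbitrarily small Matérn-3/2 perturbations. By Theorem 1 and Remark 1, the total demands that a price can induce form a set of dimension at most $1/2$. For almost every feasible $P$, almost surely, $\sum_t|\sum_ip_i^t-P|=\Theta(T)$ under Assumption 2.

**A convex instance.** Let $N=d=m=1$, $f(x)=(1-x)^2$ and $g(x)=x-\tfrac12$. This instance is pinned, with $x^\star=\tfrac12$ and $\theta^\star=1$. With the kernel (4), DMABO has $\mathcal V_T^+=\tilde\Theta(T^{3/4})$, while Algorithm 2 has $\mathcal V_T^+=\tilde{\mathcal O}(\sqrt T)$.

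## 6. Conclusion and Future Work

We have shown that the strong violation guarantee of [1] cannot be extended to binding constraints under Matérn priors with $\nu\le2$. Under smoother priors, sublinear violation extends to the regular instances and almost surely no further. With analytic kernels, the best exponent valid for DMABO on all regular instances is $3/4$, and a modified primal step achieves $1/2$.

Our $T^{3/4}$ lower bound uses the step size prescribed in [1] and requires a pinned instance. On other regular instances the agents' exploration could cancel, and we leave the exact exponent there open.

## Appendix A. Proof of Lemma 1 and Theorem 1

### A.1 Bound the prices

Let $\underline D_t=\underline L^t(x^t,\theta_t)$. By the primal update and Assumption 2, $\underline D_t\le D(\theta_t)\le D^\star$. The following is the drift argument of [1, 2], centred at an arbitrary price.

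**Lemma A.1.** *Under Assumptions 1 and 2, $\|\theta_t\|\le C$, and for each fixed $\theta\in\Theta$,*
$$\frac{\|\theta_{t+1}-\theta\|^2-\|\theta_t-\theta\|^2}{2\eta}\le\underline D_t-L(x^t,\theta)+Cr_t.\tag{5}$$

*Proof.* Projection is nonexpansive, so the left side is at most
$$(\theta_t-\theta)^\top(\underline G^t(x^t)+\epsilon e)+C\eta=\underline D_t-\underline L^t(x^t,\theta)+\epsilon(\theta_t-\theta)^\top e+C\eta .$$
For $\theta=0$, Assumption 1 bounds this by $C-(\xi-\epsilon\sqrt m)\|\theta_t\|$. Since $\epsilon\le E_T/T\to0$, the norm of the price decreases whenever it exceeds a constant. The steps are bounded, so $\|\theta_t\|\le C$. Now (5) follows from the definition of $r_t$. ∎

*Proof of Lemma 1.* Sum (5) with $\theta=0$, and use $1/\eta=\eta T\le E_T$. This gives
$$\sum_tf(x^t)\le TD^\star+CE_T.\tag{6}$$
On a slack instance, $D^\star=\min f$ and $v$ vanishes near the minimizer. Compactness gives $v\le C(f-D^\star)$, so $\mathcal V_T^+\le CE_T$.

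On a gap instance, fix $\Delta>0$ with $D^\star+\Delta<f^\star$. The compact set $\{f\le D^\star+\Delta\}$ contains no feasible point, so $v\ge c$ on it. Hence $f+Cv\ge D^\star+\Delta$ on all of $\mathcal X$. Summing over $t$ gives $C\mathcal V_T^+\ge\Delta T-o(T)$. ∎

### A.2 Construct the tilt

If $1<\nu\le2$, let $a=1$. If $\nu\le1$, fix any $a\in(\nu/2,\nu)$. In both cases the samples are $a$-Hölder. Let $\rho=2^{-n}$ with $n\ge1$.

**Lemma A.2.** *There is a smooth, compactly supported $\Psi\ge0$ on $\mathbb R^d$ with $\nabla\Psi(0)=0$ and*
$$\Psi(y)\le2d\rho^a\ \text{ for }|y|\le\rho,\qquad\Psi(y)\ge\tfrac14|y|^a\ \text{ for }\rho\le|y|\le1 .$$
*Every translate of $\Psi$ has $\|\cdot\|_k$-norm at most $C\rho^{a-\nu}$ if $\nu<2$, and at most $C/(\rho\sqrt n)$ if $\nu=2$.*

*Proof.* Fix a smooth, compactly supported $B$ with $0\le B(y)\le\|y\|^2$ everywhere and $B(y)=\|y\|^2$ on $[-1,1]^d$. Put
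$$\Psi(y)=\sum_{s=0}^nc_sB(2^sy),\qquad c_s=\begin{cases}2^{-sa},&\nu<2,\\ 2^n4^{-s}/(n+1),&\nu=2.\end{cases}$$
For $|y|\le\rho$, we have $\Psi(y)\le d\rho^2\sum_s4^sc_s\le2d\rho^a$.

Now let $2^{-s-1}<|y|\le2^{-s}$ with $0\le s\le n$. If $\nu<2$, term $s$ alone is at least $|y|^a/4$. If $\nu=2$, terms $0,\dots,s$ contribute at least $\frac{s+1}{n+1}2^n|y|^2$. This is at least $|y|/2$, because $(s+1)2^{-s}$ is nonincreasing.

By (G2), a translate of $B(2^s\cdot)$ has norm at most $C2^{s\nu}$. Since $a<\nu$, the triangle inequality gives the norm bound for $\nu<2$.

For $\nu=2$, use $|\hat B(2^{-s}\omega)|\le C(1+2^{-s}\langle\omega\rangle)^{-d-3}$. The Fourier transform of $\sum_s4^{-s}B(2^s\cdot)$ is then bounded by
$$C\langle\omega\rangle^{-d-2}\sum_{s=0}^n\min\Big\{\frac{\langle\omega\rangle}{2^s},\frac{2^s}{\langle\omega\rangle}\Big\}\le C\langle\omega\rangle^{-d-2}\min\Big\{1,\frac{2^n}{\langle\omega\rangle}\Big\}.$$
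The squared norm of this sum is therefore at most $C\int\langle\omega\rangle^{-d}\min\{1,2^n/\langle\omega\rangle\}^2d\omega\le Cn$. Multiplying the sum by $2^n/(n+1)$ completes the proof. ∎

### A.3 Bound the demand set

We prove part 1 of Theorem 1. Condition on $g$, and write $Q_i(y)=(g_i(y),A_iy)\in\mathbb R^q$ with $q=m+l$. It suffices to treat the compact subset $\mathcal D_K\subset\mathcal D$ generated by prices with $\|\theta\|\le K$, for each integer $K$.

Choose a price resolution $\kappa$ as follows:

- If $\nu<2$, let $\kappa=\rho^\vartheta$ with a fixed $\vartheta\in(\nu-a,a)$.
- If $\nu=2$, let $\kappa=M\rho$ with a fixed $M\ge1$.

Below, constants without a subscript $M$ do not depend on $M$. Cover the price ball by $C\kappa^{-q}$ balls of radius $\kappa$ with centres in it. Fix one centre $\theta'$ and one agent $i$, and put $U=f_i+\theta'^\top Q_i$.

Round each $x\in X$ to a point $z\in\rho\mathbb Z^d\cap X$ with $|x-z|\le\rho$ and the same set of free coordinates. Call $z$ *used* if it is the rounding of a minimizer of $f_i+\theta^\top Q_i$ for some $\theta$ with $\|\theta-\theta'\|\le\kappa$. We bound the expected number of used points.

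**Step 1: tilting.** Suppose $z$ is used, with minimizer $x$. Since $Q_i$ is $a$-Hölder,
$$U(y)-U(x)\ge-C_1\kappa|y-x|^a\quad\text{for all }y\in X .$$
By Lemma A.2, there is $C_0=C_0(d,a)\ge1$ such that $|y-z|\ge C_0\rho$ implies
$$\Psi(y-z)-\Psi(x-z)>\tfrac18|y-z|^a\ge\tfrac1{16}|y-x|^a .$$
Let $\psi_z=16C_1\kappa\Psi(\cdot-z)$. The two displays show that every minimizer of $U+\psi_z$ lies within $C_0\rho$ of $z$.

Let $P_z$ be the probability that every minimizer of $U$ itself lies within $C_0\rho$ of $z$. Then $\sum_zP_z\le(2C_0+1)^d$. For large $n$, Lemma A.2 gives $\|\psi_z\|_k\le1$. With $W_z$ the variable associated with $\psi_z$ in (G3), we obtain
$$\sum_z\mathbb P(z\text{ used},\,W_z\le1)\le e^{3/2}\sum_zP_z\le C.\tag{7}$$
In addition, $\mathbb P(W_z>1)\le\exp\big(-1/(2\|\psi_z\|_k^2)\big)$.

**Step 2: the remainder for $\nu<2$.** Here $\|\psi_z\|_k\le C\rho^{\vartheta+a-\nu}$, and the exponent is positive. There are $\mathcal O(\rho^{-d})$ grid points, so $\sum_z\mathbb P(W_z>1)\to0$. In this case let $\Omega_{i,n}$ be the sure event.

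**Step 3: the remainder for $\nu=2$.** Now $\|\psi_z\|_k^2\le CM^2/n$, so $\mathbb P(W_z>1)\le\rho^{c_M}$ for some $c_M\in(0,1)$. Put $\tau=c_M/(2d)$. Let $\Omega_{i,n}$ be the event that
$$|\nabla f_i(x)-\nabla f_i(y)|\le\rho^{1-\tau}\quad\text{whenever }|x-y|\le\rho .$$
By (G1), almost surely this event holds for all large $n$.

Suppose $z$ has $d'$ free coordinates. The free gradient vanishes at a minimizer, and $\nabla Q_i$ is $(1-\tau)$-Hölder. Hence, on $\Omega_{i,n}$, a used point satisfies $|\nabla_FU(z)|\le C_M\rho^{1-\tau}$.

The Gaussian vector $\nabla_FU(z)$ has a bounded density. It is independent of $W_z$, because their covariance is $\nabla_F\psi_z(z)=0$. Therefore
$$\mathbb P(z\text{ used},\,W_z>1,\,\Omega_{i,n})\le C_M\rho^{(1-\tau)d'+c_M}.$$
There are $\mathcal O(\rho^{-d'})$ grid points with $d'$ free coordinates. The sum over all $z$ is thus at most $C_M\rho^{c_M/2}$, which tends to zero.

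**Step 4: covering.** By (7) and Steps 2 and 3, $\mathbb E[\mathbf 1_{\Omega_{i,n}}\#\{\text{used }z\}]\le C$ for large $n$, uniformly in $\theta'$. Let $\mathcal N_n$ count the tuples $(\theta',z_1,\dots,z_N)$ in which each $z_i$ is used by agent $i$ for the centre $\theta'$. Since the $f_i$ are independent, Fatou's lemma gives
$$\mathbb E\big[\liminf_n\kappa^q\mathcal N_n\big]\le C .$$
The set $\mathcal D_K$ is covered by $\mathcal N_n$ balls of radius $C\rho^a$, centred at the points $\sum_iQ_i(z_i)$.

If $\nu<2$, it follows that $\dim\mathcal D_K\le q\vartheta/a<q$ almost surely. Let $\vartheta\downarrow\nu-a$, and also $a\uparrow\nu$ when $\nu\le1$. This gives the bound $q[\nu-1]^+$.

If $\nu=2$, it follows that $\mathbb E\,\mathrm{Leb}(\mathcal D_K)\le CM^{-q}$ for every $M$. Hence $\mathcal D_K$ is almost surely null, and the dimension bound is trivial. ∎

### A.4 Main proof of Theorem 1

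It remains to prove parts 2 and 3. Fix $J\subset[m]$ with $|J|+l\ge1$. Let $\mathcal D^J$ be the demand set when only the black-box constraints in $J$ and the affine constraints are kept. By part 1 and Fubini's theorem, $\mathbb P((y,b)\in\mathcal D^J)=0$ for almost every $(y,b)$.

Subtracting the constant $y$ from $(g_{1,j})_{j\in J}$ translates $\mathcal D^J$ by $(-y,0)$. By (G2) and (G3), this preserves null events. Hence, for almost every $b$, we have $\mathbb P((0,b)\in\mathcal D^J)=0$ for all such $J$.

Suppose Assumption 1 holds and there is no gap. Take a saddle point and let $J=\{j\le m:\theta^\star_j>0\}$. If $|J|+l\ge1$, then $(0,b)\in\mathcal D^J$, which is a null event. So almost surely $l=0$ and $\theta^\star=0$, and the minimizer of $f$ is feasible.

That minimizer is almost surely unique and is independent of $g$, so $g$ has law $\mathcal N(0,NI_m)$ there. Feasibility is thus almost surely strict, and it has probability $2^{-m}$. Lemma 1 gives the final assertion. ∎

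## Appendix B. Proof of Theorem 2

We first record a form of Bulinskaya's lemma (cf. [15]) and a standard stability fact.

**Lemma B.1.** *Let $O\subset\mathbb R^n$ be open. Let $(Z,Y):O\to\mathbb R^n\times\mathbb R^{n'}$ be a continuous Gaussian field, nondegenerate at each point, with $Z\in C^1$. If $S\subset\mathbb R^{n'}$ is closed and Lebesgue-null, then almost surely no $w\in O$ satisfies both $Z(w)=0$ and $Y(w)\in S$.*

*Proof.* It suffices to treat a compact cube in $O$, on which the densities are uniformly bounded. Divide it into $\mathcal O(\rho^{-n})$ cells of diameter at most $\rho$. Consider the event that $Z$ is $R$-Lipschitz, $\|Y\|\le R$, and $Y$ varies by at most $\tau$ on each cell.

On this event, a solution forces $\|Z\|\le R\rho$ and $\mathrm{dist}(Y,S)\le\tau$ at the centre of some cell. The probability of this is at most
$$CR^n\,\mathrm{Leb}\{y:\|y\|\le R,\ \mathrm{dist}(y,S)\le\tau\}.$$
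Let $\rho\to0$, then $\tau\to0$, then $R\to\infty$. ∎

**Lemma B.2.** *Consider a regular instance. For $(\theta,\hat f,\hat G)$ near $(\theta^\star,f,G)$ in $\mathbb R^m\times C^2\times C^2$, the function $\hat f+\theta^\top\hat G$ has a unique minimizer $\hat x(\theta)$. It lies on the same face as $x^\star$ and is a $C^1$ function of the data. At the base point,*
$$\frac{\partial\, G_J(\hat x(\theta))}{\partial\theta_J}=-\nabla_FG_J\,H^{-1}\,\nabla_FG_J^\top\prec0 .$$

*Proof.* By uniqueness and compactness, all minimizers are close to $x^\star$. The nonzero partial derivatives in (R1) keep the non-free coordinates on the boundary. On that face the function is strictly convex near $x^\star$. The implicit function theorem, applied to the free gradient, gives differentiability and the formula. Negative definiteness follows from (R2). ∎

**Regularity.** Fix an open face $F$ of $\mathcal X$ and a set $J\subset[m]$. Let $w=(x,\theta_J)\in F\times\mathbb R^J$, set the other prices to zero, and put
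$$Z(w)=(\nabla_FL(x,\theta),\,G_J(x)).$$
Every saddle point with face $F$ and price support $J$ is a zero of $Z$. We apply Lemma B.1 with the following choices.

1. $Y$ is a partial derivative of $L$ in a non-free coordinate, or $Y=G_j(x)$ with $j\notin J$. Here $S=\{0\}$.
2. $Y$ lists the upper triangular entries of the agents' diagonal blocks of $\nabla_F^2L$. Here $S$ is the set where the determinant vanishes.
3. $Y=\nabla_FG_J$, and $S$ is the set of matrices of rank below $|J|$. This set is null if $|J|\le\dim F$. If $|J|>\dim F$, we instead take $w=x$, let $Z$ consist of $\dim F$ components of $G_J$, and let $Y$ be another component. This shows that $G_J$ has no zero on $F$.
4. A second minimizer of $L$ gives an agent $i$ and a minimizer $y\ne x_i$ of $L_i=f_i+\theta^\top g_i$, on some open face $F'$ of $X$. We append $y$ to $w$ and $\nabla_{F'}L_i(y)$ to $Z$, and take $Y=L_i(y)-L_i(x_i)$ and $S=\{0\}$.

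In each case $(Z,Y)$ is nondegenerate by (G4). Indeed, the components that involve only $g$ are nondegenerate, and given $g$ the others are shifts of linearly independent functionals of $f$. There are finitely many choices, and together they exclude every failure of (R1) and (R2).

**Positive probability.** Let $s$ be the first coordinate of agent 1. Let $f$ be $\phi(s)$ plus the sum of all other coordinates. Let $G_1=s-\tfrac12$ and $G_j=-1$ for $j\ge2$. Assumption 1 holds for this instance and for all nearby ones.

For $\phi(s)=(1-s)^2$, the instance is regular with $J=\{1\}$ and one free coordinate, so it is pinned. By Lemma B.2 and the implicit function theorem, this persists under small $C^2$ perturbations.

For $\phi(s)=-s^2$, perturb $f$ and $G$ uniformly by at most $\tau$. Then $f^\star\ge-(\tfrac12+\tau)^2-\tau$. On the other hand, set the other coordinates to zero, and take $s=1$ with probability $\tfrac12-\tau$ and $s=0$ otherwise. This decision is feasible in expectation, so $D^\star\le-\tfrac12+2\tau$. For small $\tau$ there is a gap.

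Both classes contain nonempty open sets, so (G4) completes part 1.

**Condition 1.** By Theorem 1 and part 1, it suffices to consider three cases.

- If the instance is slack, take $\pi=\delta_{x^\star}$ and let $r\to0$.
- If it has a gap, the minimax theorem gives $\pi$ with $\mathbb E_\pi f=D^\star<f^\star$ and $\mathbb E_\pi g\le0$. Such a $\pi$ gives positive mass to $\{g>0\}$. Again let $r\to0$.
- If it is regular with $J=\{1\}$, let $\pi$ be uniform on $x^\star\pm s\nabla_Fg(x^\star)$. The hypotheses of Condition 1 hold with $r=Cs^2$, whereas $\mathbb E_\pi|g|\ge cs$. Let $s\to0$.

In each case Condition 1 fails. ∎

## Appendix C. Proof of Theorem 3

On a regular instance, $D^\star=f^\star=L^\star(x^\star)$. A subscript $F^c$ selects the non-free coordinates of $x^\star$.

**Lemma C.1.** *For $x\in\mathcal X$, and for $\theta$ in any fixed bounded subset of $\Theta$,*
$$L^\star(x)-f^\star\ge c\big(\|x-x^\star\|^2+\|(x-x^\star)_{F^c}\|\big),\qquad f^\star-D(\theta)\ge c\|\theta-\theta^\star\|^2 .$$

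*Proof.* The first bound follows from (R1), by Taylor's theorem near $x^\star$ and compactness elsewhere.

For the second, let $\Delta=\theta-\theta^\star$. By (R2), there is $u$ supported on the free coordinates with $\nabla G_J(x^\star)u=-\Delta_J$ and $\|u\|\le C\|\Delta_J\|$. For small $s>0$, the point $x^\star+su$ lies in $\mathcal X$ and satisfies $G_j\le-c$ for $j\notin J$. Since $\Delta_{J^c}\ge0$,
$$D(\theta)\le L(x^\star+su,\theta)\le f^\star+(Cs^2-s)\|\Delta_J\|^2-c\|\Delta_{J^c}\|_1 .$$
Fix $s$ small and use the boundedness of $\Delta$. ∎

### C.1 Upper bound

Let $p_t=\|\theta_t-\theta^\star\|$. Inequality (5) with $\theta=\theta^\star$ reads
$$\frac{p_{t+1}^2-p_t^2}{2\eta}\le-(f^\star-\underline D_t)-(L^\star(x^t)-f^\star)+Cr_t.\tag{8}$$
Both bracketed terms are nonnegative. Summing gives
$$\sum_t(f^\star-\underline D_t)+\sum_t(L^\star(x^t)-f^\star)\le CE_T.\tag{9}$$
Lemma C.1 now gives $\sum_t\|x^t-x^\star\|^2\le CE_T$. Since $v(x)\le C\|x-x^\star\|$, Cauchy–Schwarz proves part 1.

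From now on, let Assumption 3 and the event (3) hold. Then $r_t\le C\beta_T\sum_i\sigma_i^{t-1}(x_i^t)+\epsilon+\eta$. By (2),
$$\sum_tr_t^2\le C\gamma_T^2,\qquad E_T\le C\gamma_T\sqrt T.\tag{10}$$
So Assumption 2 holds, and the upper bound in part 2 follows.

### C.2 Lower bound

Since the instance is pinned, there is $\alpha\in\mathbb R^J$ such that $u=\nabla_F(\alpha^\top G_J)(x^\star)$ is a unit vector supported on one agent, say agent 1. We pad $u$ with zeros as needed.

**Step 1: optimism forces exploration along $u$.** Fix any $h\in\mathcal H$ with $h(x_1^\star)=0$ and $\nabla h(x_1^\star)=u$. Define
$$S=\|h\|_{\mathcal H}^2+T^{1/4}+\sum_{t\le T}h(x_1^t)^2 .$$
We claim that
$$S\ge c_2\sqrt T\quad\text{for }T\ge T_0(h),\qquad\text{with $c_2$ independent of $h$.}\tag{11}$$

Compare (1) with (3). Since $\lambda>1$ and $\|f_1\|_{\mathcal H}<\bar C$,
$$\underline f_1^t(y)\le f_1(y)-c\min\{1,\sqrt{\gamma_{t-1}}\,\sigma_1^{t-1}(y)\}.$$
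By (2), $\sigma_1^{t-1}(y)\ge|h(y)|/\sqrt S$. The information gain is monotone and subadditive, so $\gamma_{t-1}\ge\gamma_T/2$ when $t\ge T/2+1$. Note also that $\gamma_T/S\le\gamma_TT^{-1/4}\to0$.

Let $x^\pm=x^\star\pm su$. For $0<s\le s_0(h)$, these points lie in $\mathcal X$ and $|h(x_1^\pm)|\ge s/2$. The prices are bounded, so
$$\tfrac12\big[L(x^+,\theta_t)+L(x^-,\theta_t)\big]\le L(x^\star,\theta_t)+C_1s^2\le f^\star+C_1s^2 .$$
The primal update does at least as well as $x^+$ and $x^-$. Hence, for $t\ge T/2+1$,
$$\underline D_t\le f^\star+C_1s^2-c_1s\sqrt{\gamma_T/S},$$
where $c_1$ and $C_1$ do not depend on $h$.

Take $s=\frac{c_1}{2C_1}\sqrt{\gamma_T/S}$, which is below $s_0(h)$ for large $T$. Then $f^\star-\underline D_t\ge c\gamma_T/S$. Summing over these $t$ and using (9) and (10) gives $cT\gamma_T/S\le C\gamma_T\sqrt T$. This is (11).

**Step 2: separate the initial transient.** The primal update gives $L(x^t,\theta_t)\le L(x^\star,\theta_t)+Cr_t$. Therefore
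$$c\|x^t-x^\star\|^2\le L^\star(x^t)-f^\star\le Cp_t\|x^t-x^\star\|+Cr_t,$$
so $\|x^t-x^\star\|\le C(p_t+\sqrt{r_t})$.

By (8), Lemma C.1 and $\underline D_t\le D(\theta_t)$, we have $p_{t+1}^2\le(1-c\eta)p_t^2+C\eta r_t$. Iterating gives
$$p_t^2\le C(1-c\eta)^{t-1}+C\sum_{s<t}\eta(1-c\eta)^{t-1-s}r_s .$$
By Young's convolution inequality and (10), the squares of the last term sum to at most $C\gamma_T^2$. Hence there are $y_t,z_t\ge0$ with
$$\|x^t-x^\star\|\le y_t+z_t,\qquad\sum_ty_t\le C_2\sqrt T,\qquad\sum_tz_t^4\le C\gamma_T^2.\tag{12}$$

**Step 3: choose $h$ so that the transient contributes little.** Put $\tau=c_2/(24C_2)$. Approximate $y\mapsto\tau\sin(u^\top(y-x_1^\star)/\tau)$ in $C^1$ by an element of $\mathcal H$. By density, the map $h\mapsto(h(x_1^\star),\nabla h(x_1^\star))$ sends $\mathcal H$ onto $\mathbb R^{1+d}$. A small correction therefore makes the value and gradient at $x_1^\star$ exact. We obtain $h$ as in Step 1, independent of $T$, with
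$$|h(y)|\le2\min\{\tau,\|y-x_1^\star\|\}.$$

Write $h_t=h(x_1^t)$ and $\mathcal T=\{t:z_t>y_t\}$. Outside $\mathcal T$ we have $h_t^2\le8\tau y_t$, so those rounds contribute at most $c_2\sqrt T/3$ to $S$. On $\mathcal T$ we have $|h_t|\le4z_t$. For large $T$, (11) and (12) give
$$\sum_{\mathcal T}h_t^2\ge c_2\sqrt T/3,\qquad\sum_{\mathcal T}h_t^4\le C\gamma_T^2 .$$
By Hölder's inequality,
$$\sum_{\mathcal T}|h_t|\ge\Big(\sum_{\mathcal T}h_t^2\Big)^{3/2}\Big(\sum_{\mathcal T}h_t^4\Big)^{-1/2}\ge cT^{3/4}/\gamma_T .$$

**Step 4: convert exploration into violation.** The $C^2$ function $\alpha^\top G_J(x)-h(x_1)$ and its free gradient vanish at $x^\star$. By Lemma C.1, its absolute value is at most $C(L^\star(x)-f^\star)$. With (9), this gives
$$\sum_t\|G_J(x^t)\|_1\ge cT^{3/4}/\gamma_T-CE_T .$$
By (6), we also have $\sum_t\theta^{\star\top}G(x^t)=\sum_t(L^\star(x^t)-f(x^t))\ge-CE_T$. Using $2[y]^+=|y|+y$,
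$$2\sum_t\sum_{j\in J}\theta_j^\star[G_j(x^t)]^+\ge\Big(\min_{j\in J}\theta_j^\star\Big)\sum_t\|G_J(x^t)\|_1-CE_T\ge\frac{cT^{3/4}}{\gamma_T}-C\gamma_T\sqrt T .$$
The left side is at most $C\mathcal V_T^+$. The last term is of lower order because $\gamma_T=o(T^{1/8})$. ∎

## Appendix D. Proof of Theorem 4

We work on the event (3). The bounds (10) hold for any sampling sequence, so they apply to Algorithm 2.

**Step 1: accuracy of the frozen models.** Maximum-variance sampling and (2) give $\sup_y\sigma_i^n(y)^2\le C\gamma_n/n$. By (3), each estimation error $\varphi$ then satisfies $\|\varphi\|_\infty\le T^{-1/4+o(1)}$ and $\|\varphi\|_{\mathcal H}\le T^{o(1)}$.

Since $\tilde k$ is smooth, $\mathcal H$ embeds continuously in every $C^s$. Apply the interpolation inequality $\|\varphi\|_{C^2}\le C_s\|\varphi\|_\infty^{1-2/s}\|\varphi\|_{C^s}^{2/s}$ with $s$ arbitrarily large. It gives
$$\zeta:=\|\hat f-f\|_{C^2}+\|\hat G-G\|_{C^2}\le T^{-1/4+o(1)} .$$

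**Step 2: a clearing price.** By Lemma B.2, $\Gamma(\theta)=G(\hat x(\theta))$ is $C^1$ on a fixed ball around $\theta^\star$, with bounded derivative. The symmetric part of $\partial\Gamma_J/\partial\theta_J$ is uniformly negative definite there, and $\Gamma_j\le-c$ for $j\notin J$.

The implicit function theorem gives $\hat\theta\in\Theta$, supported on $J$, with $\Gamma_J(\hat\theta)=0$ and $\|\hat\theta-\theta^\star\|\le C\zeta$. The point $\bar x=\hat x(\hat\theta)$ is feasible, lies on the face of $x^\star$, and is within $C\zeta$ of $x^\star$. Hence
$$f(\bar x)-f^\star=L^\star(\bar x)-L^\star(x^\star)\le C\zeta^2.\tag{13}$$

**Step 3: contraction.** Let $\theta\in\Theta$ and $\Delta=\theta-\hat\theta$, and let $x$ minimize $\hat f+\theta^\top\hat G$. We claim that
$$\big\|[\theta+\eta G(x)]^+-\hat\theta\big\|\le\|\Delta\|-c\eta\min\{1,\|\Delta\|\}.\tag{14}$$

Near $\hat\theta$, we have $G(x)=\Gamma(\theta)$, $\|\Gamma_J(\theta)\|\le C\|\Delta\|$, and
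$$\Delta_J^\top\Gamma_J(\theta)\le-c\|\Delta_J\|^2+C\|\Delta_J\|\|\Delta_{J^c}\| .$$
For a large constant $K$, the vector $V=(\Gamma_J(\theta),-K\Delta_{J^c})$ therefore satisfies $\Delta^\top V\le-c\|\Delta\|^2$ and $\|V\|\le C\|\Delta\|$. Choose $c_0>0$ so small that, for $\|\Delta\|\le c_0$, these bounds apply and $\Gamma_j(\theta)\le-K\theta_j$ for all $j\notin J$. For such $\Delta$ and small $\eta$, the left side of (14) is at most $\|\Delta+\eta V\|\le(1-c\eta)\|\Delta\|$.

If $\|\Delta\|>c_0$, Lemma C.1 and the concavity of $D$ give $f^\star-D(\theta)\ge c\|\Delta\|$ for large $T$. Hence
$$\Delta^\top G(x)\le L(x,\theta)-L^\star(x)+C\zeta\le D(\theta)-f^\star+C\zeta(1+\|\theta\|)\le-c\|\Delta\| .$$
Since $G$ is bounded, $\|\Delta+\eta G(x)\|\le\|\Delta\|-c\eta$. This proves (14).

**Step 4: summation.** The actual dual update differs from the one in (14) by at most $C\eta r_t$. Telescoping gives
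$$\sum_{t>n}\min\{1,\|\theta_t-\hat\theta\|\}\le C(1/\eta+E_T)\le C\gamma_T\sqrt T .$$
The map $\hat x$ is Lipschitz near $\hat\theta$ and $\mathcal X$ is bounded, so $\sum_{t>n}\|x^t-\bar x\|\le C\gamma_T\sqrt T$. Since $\bar x$ is feasible, $\mathcal V_T^+\le Cn+C\gamma_T\sqrt T$. By (13), $\mathcal R_T\le Cn+C\gamma_T\sqrt T+CT\zeta^2\le T^{1/2+o(1)}$. ∎
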